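# A Short Convergence Proof for Multi-Agent Learning with Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main guarantee of Chasnov, Fiez, and Ratliff for learning with conjectures: under a spectral radius condition, implicit and gradient conjectures converge exponentially throughout the region of attraction of an equilibrium. The usual proofs of such a guarantee rest on a matrix normal form or on the spectral radius formula. Ours writes down a Lyapunov function as a finite sum and checks its decrease with the triangle inequality. We also show that the region of attraction must be that of the discrete update. If it is taken to be that of the limiting flow, the guarantee fails in a two-player game, even when the spectral condition holds everywhere.

## 1. Introduction

An equilibrium of a game is a more convincing prediction when a simple learning process leads the players to it. In continuous games the most common such process is gradient play, in which each player descends its own cost and treats the other actions as fixed. Chasnov, Fiez, and Ratliff [4] study players who instead hold a *conjecture* about how their opponents react. Under an implicit conjecture an opponent is expected to best respond, and under a gradient conjecture it is expected to take a gradient step.

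The main result of [4], listed first among its contributions, is that both rules converge exponentially from the region of attraction of a stable equilibrium, provided the linearized update has spectral radius below one [4, Propositions 1 and 2]. No proof is printed there. The result is an instance of Ostrowski's theorem on attracting fixed points [14], which contains all of the difficulty. Game Jacobians are not symmetric and need not be diagonalizable, so a step can increase the Euclidean distance to equilibrium even when every eigenvalue is small. This raises the following question:

> *Can one write down a quantity that decreases at every step, without changing basis and without first estimating the powers of the linearized update?*

The factors of the minimal polynomial provide such a quantity.

**Contributions.**

- We prove Propositions 1 and 2 of [4] together, for any number of players, non-uniform learning rates, and every rate above the spectral radius. The only nontrivial algebraic fact used is that complex polynomials split into linear factors.
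- The term "region of attraction" is not defined in [4]. We prove the guarantee on the largest set where it can hold, and show by example that this set need not contain the region of attraction of the limiting flow.

**Related Work.** Local convergence in games is usually obtained by citing Ostrowski's theorem or an equivalent statement. This is done for gradient play in [5, Proposition 3], the closest predecessor of the result in [4], for consensus optimization in [12], and for LookAhead and stable opponent shaping in [10].

The textbook proof of Ostrowski's theorem builds a norm adapted to the derivative from its Jordan or Schur form, and then absorbs the nonlinear remainder [13, 2.2.8 and 10.1.3], [8, Lemma 5.6.10]. One can instead start from the spectral radius formula, for which Bochi [2] gives a short proof, and then either pass to an iterate of the map or build a norm from all powers of the derivative as in [16]. Kitchen [9] proves the Banach space version. In continuous time, Haraux and Jendoubi [7, Section 5.2] obtain the linear estimate by induction on the dimension.

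We keep the classical plan of using an adapted norm, and our treatment of the remainder is the standard one. The simplification lies in the construction of the norm. It uses the partial products that Putzer [15] introduced to compute matrix exponentials without the Jordan form. We do not know a reference for this use of them, although it is elementary enough to be folklore. Our counterexample adapts Szlenk's example for the discrete Markus–Yamabe problem [6], using a doubling of variables familiar from work on the Jacobian conjecture [11].

**Organization.** Section 2 states the learning rules and proves the guarantee. Section 3 gives the counterexample, and Section 4 compares the proof with earlier ones. Appendix A comments on the zero-sum spectral statements of [4]. The main proof depends on nothing outside Section 2.

## 2. Convergence of Learning with Conjectures

Consider a game with costs $(f_1,\ldots,f_n)$, in which player $i$ chooses $x_i\in\mathbb R^{d_i}$ and the joint action is $x\in\mathbb R^d$. We write $D_jf_i$ for the gradient of $f_i$ in $x_j$, and $D_{ji}f_j=D_i(D_jf_j)$. The symbol $\|\cdot\|$ denotes the Euclidean norm on real or complex vectors and the induced norm on matrices, and $\rho(\cdot)$ denotes the spectral radius.

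### 2.1 Implicit and Gradient Conjectures

Both learning rules of [4] have the form

$$x^{(k+1)}=F(x^{(k)}),\qquad F(x)=x-\Gamma h(x), \tag{1}$$

where $\Gamma=\mathrm{diag}(\gamma_1I_{d_1},\ldots,\gamma_nI_{d_n})$ collects the learning rates and

$$h_i=D_if_i-\sum_{j\ne i}(D_{ji}f_j)^\top W_{ij}\,D_jf_i. \tag{2}$$

For implicit conjectures, $W_{ij}=(D_j^2f_j)^{-1}$. For gradient conjectures, $W_{ij}=\widetilde\gamma_{ij}I$, where $\widetilde\gamma_{ij}$ is the learning rate that player $i$ attributes to player $j$. These two fields are denoted $g_{\mathtt i}$ and $g_{\mathtt g}$ in [4].

**Definition 1** (Equilibrium). *A point $x^*$ is a general conjectural variations equilibrium (GCVE) if $h(x^*)=0$. It is stable if every eigenvalue of $Dh(x^*)$ has positive real part.*

**Definition 2** (Region of Attraction). *The region of attraction of $x^*$ is the set of initial points whose iterates under (1) are all defined and converge to $x^*$.*

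The statements in [4] presuppose that $h$ is defined near $x^*$ and differentiable at $x^*$, and we assume no further regularity. We impose the spectral condition only at $x^*$, and stability is not needed as a separate hypothesis.

### 2.2 Exponential Convergence

**Proposition 1.** *Let $x^*$ be a GCVE for implicit or gradient conjectures, let $M=I-\Gamma Dh(x^*)$, and suppose that $\rho(M)<r<1$. There are a neighborhood $U$ of $x^*$ and a constant $C$ such that*

$$\|x^{(k)}-x^*\|\le Cr^k\|x^{(0)}-x^*\|\qquad\text{for all }x^{(0)}\in U,\ k\ge0. \tag{3}$$

*In particular, the region of attraction contains $U$. Moreover, $\|x^{(k)}-x^*\|=O(r^k)$ for every $x^{(0)}$ in the region of attraction.*

*Proof.* Translate so that $x^*=0$, and put $\rho=\rho(M)$ and $\varepsilon=(r-\rho)/2$. The powers of $M$ are linearly dependent, so there is an identity $(M-\lambda_1I)\cdots(M-\lambda_mI)=0$ with $\lambda_j\in\mathbb C$. After cancelling the invertible factors, each $\lambda_j$ is an eigenvalue, so $|\lambda_j|\le\rho$. Define

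$$P_0=I,\qquad P_j=\varepsilon^{-1}P_{j-1}(M-\lambda_jI),\qquad V(x)=\sum_{j=0}^{m-1}\|P_jx\|.$$

Then $V$ is subadditive, and $\|x\|\le V(x)\le C\|x\|$ with $C=\sum_{j<m}\|P_j\|$. Since $P_{j-1}M=\lambda_jP_{j-1}+\varepsilon P_j$ and $P_m=0$,

$$V(Mx)\le\sum_{j=1}^{m}\big(\rho\|P_{j-1}x\|+\varepsilon\|P_jx\|\big)\le(\rho+\varepsilon)V(x). \tag{4}$$

As $F(0)=0$ and $DF(0)=M$, there is $\delta>0$ such that $\|F(x)-Mx\|\le\varepsilon\|x\|/C$ whenever $\|x\|<\delta$. Hence, on $U=\{x\in\mathbb R^d: V(x)<\delta\}$,

$$V(F(x))\le V(Mx)+C\|F(x)-Mx\|\le(\rho+2\varepsilon)V(x)=rV(x).$$

Thus $F$ maps $U$ into itself, and iterating gives (3). An orbit that converges to $0$ enters $U$ at some finite time, and (3) applies from then on. $\square$

The proof does not use the form (2) of $h$. It therefore also covers the LookAhead and fast strategic conjecture updates of [4] with constant learning rates, under the same hypotheses on their vector fields.

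A quadratic game shows what $V$ looks like, and that one cannot take $r=\rho(M)$.

**Example 1.** *Let $f_1=\frac12x_1^2-x_1x_2$ and $f_2=\frac12x_2^2$, with scalar actions and $\gamma_1=\gamma_2=\frac12$. For either type of conjecture $h(x)=(x_1-x_2,\,x_2)$, so*

$$M=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad V(x)=\|x\|+\frac{|x_2|}{2\varepsilon}.$$

*The orbit of $(0,1)$ is $x^{(k)}=2^{-k}(k,1)$, which is not $O(\rho(M)^k)$.*

## 3. Regions of Attraction in Continuous Time

Stability is defined in [4] through the flow $\dot x=-h(x)$. One could therefore read "region of attraction" as referring to that flow, and require the spectral condition throughout the region; compare [5, Proposition 3]. Under that reading the guarantee is false for both learning rules.

**Proposition 2.** *There is a smooth two-player game, with learning rates and conjectured learning rates, for which implicit and gradient conjectures give the same field $h$ and the following hold:*

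*(i) the origin is a stable GCVE, and $\sup_x\rho(I-\Gamma Dh(x))<1$;*

*(ii) some nonzero point converges to the origin under $\dot x=-h(x)$ but is periodic under (1).*

*Proof.* We begin with Szlenk's planar map

$$\varphi(u,v)=\frac{\kappa}{s}(-v^3,u^3),\qquad s=1+u^2+v^2,\qquad\kappa=\frac{10}{9}.$$

Differentiation gives

$$\operatorname{tr}D\varphi=\frac{2\kappa uv(v^2-u^2)}{s^2},\qquad \det D\varphi=\frac{3\kappa^2u^2v^2(s+2)}{s^3}.$$

Hence $(\operatorname{tr}D\varphi)^2\le4\kappa^2u^2v^2/s^2\le4\det D\varphi$, so the two eigenvalues are complex conjugates. Since $4u^2v^2\le(s-1)^2$,

$$\rho(D\varphi)^2=\det D\varphi\le\frac{3\kappa^2}{4}\cdot\frac{s^3-3s+2}{s^3}\le\frac{25}{27}. \tag{5}$$

We need three further properties of $\varphi$.

- It has the cycle $(3,0)\mapsto(0,3)\mapsto(-3,0)\mapsto(0,-3)\mapsto(3,0)$.
- For $\|z\|\le3$, we have $\|\varphi(z)\|\le\kappa\|z\|^3/(1+\|z\|^2)\le\|z\|$.
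- Its only fixed point is $0$, since a fixed point satisfies $uv=-\kappa v^4/s=\kappa u^4/s$.

Next we build the game. Let player $i$ choose $x_i=(z_i,w_i)\in\mathbb R^2\times\mathbb R^2$. Put $Q(z,w)=w^\top\varphi(z)$, let $S$ be the symmetric matrix that swaps $z$ and $w$, and set

$$\Phi(z,w)=S\nabla Q(z,w)=\big(\varphi(z),\,D\varphi(z)^\top w\big).$$

The costs are

$$\begin{aligned}
f_1&=\tfrac12\|x_1\|^2-x_1^\top Sx_2-\tfrac12\|x_2\|^2+2Q(x_2),\\
f_2&=\tfrac12\|x_2\|^2+x_2^\top Sx_1-\tfrac12\|x_1\|^2-x_1^\top Sx_1.
\end{aligned}$$

Here $D_i^2f_i=I$, so implicit conjectures coincide with gradient conjectures whose conjectured rates equal $1$. Since $D_{21}f_2=S$, $D_{12}f_1=-S$, and $S^2=I$, formula (2) gives

$$h_1=D_1f_1-SD_2f_1=2(x_1-\Phi(x_2)),\qquad h_2=D_2f_2+SD_1f_2=2(x_2-x_1).$$

With $\gamma_1=\gamma_2=\frac12$, the update is $F(x_1,x_2)=(\Phi(x_2),x_1)$.

To prove (i), note that $(DF)^2=\mathrm{diag}(D\Phi,D\Phi)$, and that $D\Phi$ is block triangular with diagonal blocks $D\varphi$ and $D\varphi^\top$. By (5), $\rho(DF(x))^4\le25/27$ for every $x$. Since $D\varphi(0)=0$, the matrix $DF(0)$ is nilpotent, so the only eigenvalue of $Dh(0)=2(I-DF(0))$ is $2$. As $h(0)=0$, the origin is a stable GCVE.

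To prove (ii), restrict to the subspace $E=\{w_1=w_2=0\}$, which is invariant under both $F$ and the flow $\dot x=2(F(x)-x)$. On $E$ the update is $(z_1,z_2)\mapsto(\varphi(z_2),z_1)$. The point with $z_1=(3,0)$ and $z_2=0$ therefore has period eight.

On the other hand, if $x\in E$ and $0<\|x\|\le3$, then $\|F(x)\|\le\|x\|$ and $F(x)\ne x$. Along the flow, at such points,

$$\frac{d}{dt}\|x\|^2=2\big(\|F(x)\|^2-\|x\|^2-\|F(x)-x\|^2\big)<0.$$

The closed ball of radius $3$ in $E$ is thus forward invariant. The derivative is bounded away from zero on each compact shell $0<\eta\le\|x\|\le3$, so every trajectory in this ball tends to the origin. The ball contains the periodic point. $\square$

## 4. Discussion and Conclusion

The table lists what each route to Proposition 1 requires when nothing is left to a citation.

| Route | Linear algebra needed | Further steps before treating the remainder |
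|---|---|---|
| Normal form [8, 13] | Jordan or Schur decomposition | Rescale the basis and transport a norm back |
| Matrix powers [2, 16] | Spectral radius formula, proved in [2] from Cayley–Hamilton, spectral mapping, and a subadditive limit | Pass to an iterate, or build a norm from infinitely many powers |
| Section 2.2 | A factored polynomial that annihilates $M$ | The triangle inequality (4) |

The saving has a simple source. The map $x\mapsto(P_0x,\ldots,P_{m-1}x)$ turns the action of $M$ into that of a block bidiagonal matrix with off-diagonal blocks $\varepsilon I$, much as a rescaled Jordan basis does. To define a norm, however, the map only has to be injective, and $P_0=I$ guarantees this. No basis needs to be constructed, and repeated or complex eigenvalues need no separate treatment.

The convergence statement itself is classical, and what we simplify is its proof. Unlike the route through matrix powers, the argument does not extend to general Banach spaces. This is no restriction for the games of [4], whose action spaces are finite dimensional.

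## Appendix A. Spectral Statements for Zero-Sum Games

Section 3.2 of [4] complements the convergence guarantee with eigenvalue estimates. We discuss those stated for zero-sum games, and do not treat the general-sum Propositions 5 and 6. At a critical point of $(f,-f)$, the Jacobians of gradient play and of fast conjecture learning are

$$J=\begin{bmatrix}A_1&B\\-B^\top&A_2\end{bmatrix},\qquad J_{\mathtt f}=(I-\widetilde\gamma J_{\mathrm o})J.$$

Here $A_1=D_1^2f$, $A_2=-D_2^2f$, $B=D_{12}f$, and $J_{\mathrm o}$ is the block off-diagonal part of $J$.

### A.1 Bounds for Gradient Play

The following restates [4, Proposition 4]. It is proved there and in [3] through the quadratic numerical range and a lemma of Tretter [17]. It is enough to test the eigenvalue equation against the eigenvector, a standard technique for saddle point matrices [1].

**Proposition 3.** *Let $\Lambda_i$ be the smallest interval containing the spectrum of $A_i$, and let $\Delta=\operatorname{dist}(\Lambda_1,\Lambda_2)$. Every eigenvalue $\lambda$ of $J$ has real part in the convex hull of $\Lambda_1\cup\Lambda_2$. If $\lambda$ is not real, then*

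$$\operatorname{Re}\lambda\in\tfrac12(\Lambda_1+\Lambda_2),\qquad(\operatorname{Im}\lambda)^2\le\|B\|^2-\Delta^2/4.$$

*In particular, the spectrum is real when $\|B\|\le\Delta/2$.*

*Proof.* Let $(u,w)$ be a unit eigenvector and put $\beta=u^*Bw$. Then

$$u^*A_1u+\beta=\lambda\|u\|^2,\qquad w^*A_2w-\bar\beta=\lambda\|w\|^2.$$

Adding real parts gives $\operatorname{Re}\lambda=u^*A_1u+w^*A_2w$, which proves the first claim. If $\lambda$ is not real, comparing imaginary parts gives $\|u\|^2=\|w\|^2=\frac12$. Put $a_1=2u^*A_1u\in\Lambda_1$ and $a_2=2w^*A_2w\in\Lambda_2$. Then $\operatorname{Re}\lambda=(a_1+a_2)/2$, and

$$(\operatorname{Im}\lambda)^2+\tfrac14(a_1-a_2)^2=|\lambda-a_1|^2=|2\beta|^2\le\|B\|^2.$$

Finally, $|a_1-a_2|\ge\Delta$. $\square$

### A.2 Comparison with Fast Conjectures

Proposition 7 of [4] asserts that, at a stable critical point, the eigenvalues of $J_{\mathtt f}$ have smaller imaginary parts in magnitude than those of $J$ whenever $\widetilde\gamma<2/c$. Here $c$ is the largest real part of an eigenvalue of $J$. This assertion fails, even as a non-strict inequality.

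**Example 2.** *Let player 1 choose $(u,v)$, let player 2 choose $y$, and take $f=u^2+uv+v^2+uy-y^2$. The origin is a differential Nash equilibrium, with*

$$J_{\mathtt f}=\begin{bmatrix}2+\widetilde\gamma&1&1-2\widetilde\gamma\\1&2&0\\-1+2\widetilde\gamma&\widetilde\gamma&2+\widetilde\gamma\end{bmatrix},$$

$$\det\big((2+t)I-J_{\mathtt f}\big)=t^3-2\widetilde\gamma t^2+(5\widetilde\gamma^2-4\widetilde\gamma)t+2\widetilde\gamma^2.$$

*Setting $\widetilde\gamma=0$ shows that the only eigenvalue of $J$ is $2$, so $2/c=1$. For $\widetilde\gamma=4/5$ the cubic is $t^3-\frac85t^2+\frac{32}{25}$. It is positive at both of its critical points, $0$ and $16/15$, so $J_{\mathtt f}$ has two non-real eigenvalues.*

Proposition 8 of [4] makes a similar comparison under an extra hypothesis. A certain quantity, which is positive unless $J_{\mathtt f}$ is symmetric, is required to be at most

$$\min_{\|q\|=1}\frac{|q^*(J-J^\top)q|}{|q^*(J+J^\top)q|}.$$

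At a differential Nash equilibrium the denominator is positive, while the numerator vanishes for every real $q$. The minimum is therefore zero, and the hypothesis excludes every case in which $J_{\mathtt f}$ has a non-real eigenvalue. Neither observation affects Proposition 1.
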